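# A Short Proof of the Convergence Rate of LoRA Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) fine-tunes a model by training two thin matrices whose product is added to frozen weights. A loss that is Lipschitz smooth in the weights need not be Lipschitz smooth in these matrices. Mu and Klabjan proved that $T$ steps of LoRA gradient descent nevertheless bring the minimum squared gradient norm down to $O(1/\log T)$, and to $O(1/T)$ if the adapters stay bounded. Wang, Liu and Lui refined that analysis and improved the first rate to $O(1/\sqrt T)$. We prove all three bounds in under a page, with the same assumptions and the same learning rate. The proof has three steps: i) multiplying out the updated adapters, ii) reading off descent from the smoothness of the original loss, and iii) bounding the distance travelled by the triangle inequality. The last step turns the general case into an instance of the bounded case. A separate example shows that the leading term of the resulting bound is sharp up to an absolute constant.

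## 1. Introduction

Large pretrained models are commonly adapted to a new task by training only a few of their parameters. LoRA (Hu et al., 2022) does this by replacing a pretrained weight matrix $W_0$ with $W_0+BA$ and training the low-rank *adapters* $B$ and $A$. Because the adapters enter through their product, the curvature of the objective can grow with their size. The textbook analysis of gradient descent needs a global curvature bound, so it does not apply.

Two existing analyses overcome this while assuming only that the original loss is smooth and bounded below. First, Mu and Klabjan (2026) derive a quartic descent inequality for the reparametrized loss and control its remainder terms through the learning rate. They then bound the growth of the adapters over time and compare the sum of the learning rates with a harmonic series. Second, Wang, Liu and Lui (2026) keep that descent estimate and sharpen the growth bound, which gives a polynomial rate. Both routes are much longer than the textbook one, which prompts the question:

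*Can LoRA gradient descent be analyzed almost as briefly as ordinary gradient descent?*

We show that it can. Descent is needed only along the actual update, and there it follows from expanding one matrix product. The growth of the adapters over time need not be studied at all. While the gradient norm stays at least $\varepsilon$, each unit of distance travelled lowers the loss by at least $\varepsilon/2$. The iterates therefore stay in a ball of radius $O(1/\varepsilon)$ about their starting point, where the argument for bounded adapters applies.

This paper makes two contributions.

- We give a short, self-contained proof of both parts of the main theorem of Mu and Klabjan (2026, Theorem 3.5). It has explicit constants and also yields the stronger rate of Wang et al. (2026). It uses no quartic descent inequality, no recursion for the squared adapter norm, and no series estimate.
- We show that the leading term of the bound is attained up to a factor of $20$. This example is not needed for the proof.

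Section 2 reviews earlier work and the origins of the ideas we use. Section 3 gives the setting, the results, and a comparison with the earlier proofs. Appendix A contains the proofs.

## 2. Related Work

Much of the theory of LoRA treats the neural tangent regime (Jang et al., 2024), modifies the algorithm so that one adapter is frozen (Malinovsky et al., 2024), or assumes bounded adapters (Jiang et al., 2024; Ghiasvand et al., 2025). Three other lines of work bear directly on this paper.

First, there are analyses of simultaneous updates without a boundedness assumption. The theorem and the learning rate studied here are due to Mu and Klabjan (2026), and we pass from descent to the bounded case as they do. The rate $O(1/\sqrt T)$ is due to Wang et al. (2026, Theorem 3.1). Starting from the descent estimate of Mu and Klabjan, they sum the recursion for the squared adapter norm and apply Cauchy–Schwarz to show that this quantity is $O(\sqrt t)$. Shou and Lei (2026) prove high-probability bounds for stochastic updates with a different learning rate. They also cite an anonymous manuscript on that problem, which we have not seen.

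Second, applying smoothness in the space of products is an established technique for factored gradient descent. Bhojanapalli et al. (2016) and Park et al. (2018) use it for convex losses, with learning rates of a similar form. Shou and Lei (2026) use such an expansion for stochastic LoRA. Our Lemma 3.3 is an instance of this technique.

Third, charging the length of a trajectory to the decrease of the objective is classical. It underlies Łojasiewicz-type arguments and the strong descent condition of Absil et al. (2005). Closest to our use is Zhang and Hong (2020). For methods that optimize over a sequence of balls, they bound the distance travelled by a multiple of the initial gap divided by the target gradient norm.

Neither technique is ours. Our observation is that together they replace nearly all of the existing analysis of LoRA gradient descent, with no change to the algorithm.

## 3. Convergence Analysis

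### 3.1. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and recall that $\|MN\|\le\|M\|\,\|N\|$. The frozen weights are absorbed into the original loss $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$. The assumptions are those of Mu and Klabjan.

**Assumption 3.1.** $\mathcal L$ is differentiable, and $\nabla\mathcal L$ is $L$-Lipschitz for some $L\ge1$.

We use this through its standard consequence (Nesterov, 2004, Lemma 1.2.3): for all $W$ and $D$,
$$
\mathcal L(W+D)\le \mathcal L(W)+\langle\nabla\mathcal L(W),D\rangle+\frac L2\|D\|^2. \tag{1}
$$

**Assumption 3.2.** There is a constant $\mathcal L^*$ with $\mathcal L(W)\ge\mathcal L^*$ for every $W$.

For $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, let $V=(B,A)$, with $\|V\|^2=\|B\|^2+\|A\|^2$. This is the norm of the stacked matrix used by Mu and Klabjan. Put $\mathcal J(V)=\mathcal L(BA)$. By the chain rule,
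$$
\nabla\mathcal J(V)=(GA^\top,\;B^\top G),\qquad G=\nabla\mathcal L(BA). \tag{2}
$$
Writing $G_t=\nabla\mathcal L(B_tA_t)$, LoRA gradient descent with their learning rate is
$$
V_{t+1}=V_t-\eta_t\nabla\mathcal J(V_t),\qquad
\frac1{\eta_t}=\max\Big\{1,\;4\sqrt2\,L\big(\|V_t\|^2+\|G_t\|\big)\Big\}. \tag{3}
$$
The starting point $V_0$ is arbitrary, and $\Delta=\mathcal J(V_0)-\mathcal L^*$ denotes the initial gap.

### 3.2. Results

**Step 1: Multiply out the update.** Let $(P,Q)=\nabla\mathcal J(V)$. A step of size $\eta$ changes the product $BA$ by exactly
$$
D=(B-\eta P)(A-\eta Q)-BA=-\eta(PA+BQ)+\eta^2PQ. \tag{4}
$$

**Step 2: Descent in one step.** Substituting (4) into (1) gives the only lemma we need.

**Lemma 3.3.** *Suppose Assumption 3.1 holds. If $\eta>0$ and $\eta\big(4L\|V\|^2+\|\nabla\mathcal L(BA)\|\big)\le1$, then*
$$
\mathcal J\big(V-\eta\nabla\mathcal J(V)\big)\le\mathcal J(V)-\frac\eta2\|\nabla\mathcal J(V)\|^2 .
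$$

*Proof.* See Appendix A.1.

**Step 3: Reduce to the bounded case.** If the first $T$ iterates have norm at most $R$, their learning rates have a common lower bound, and telescoping Lemma 3.3 gives a rate. Such a radius is always available. If $\varepsilon>0$ is the smallest of the first $T$ gradient norms, the same telescoped sum shows that the path has length at most $2\Delta/\varepsilon$. The two parts of the theorem come from the two choices $R=\|V_0\|+2\Delta/\varepsilon$ and $R=C$.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold, and let $K=1+8L\sqrt{L\Delta}$. For every $T\ge1$, the iterates (3) satisfy*
$$
\min_{0\le t<T}\|\nabla\mathcal J(V_t)\|^2\le 10\sqrt{\frac{L\Delta^3}{T}}+\frac{2\Delta\,(K+12L\|V_0\|^2)}{T}. \tag{5}
$$
*If in addition $\|V_t\|\le C$ for all $t<T$, then*
$$
\min_{0\le t<T}\|\nabla\mathcal J(V_t)\|^2\le\frac{2\Delta\,(K+6LC^2)}{T}. \tag{6}
$$

*Proof.* See Appendix A.2.

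Since $T\ge\sqrt T\ge\log T$, inequality (5) gives the rate $O(1/\log T)$, with a constant depending only on $\|V_0\|$, $\Delta$ and $L$. Inequality (6) gives the rate $O(1/T)$, with a constant depending only on $C$, $\Delta$ and $L$. These are the two assertions of the theorem of Mu and Klabjan.

**Extension to multiple matrices.** Suppose the loss is bounded below and jointly $L$-smooth in several weight matrices $W_i=B_iA_i$. Set $B=\operatorname{diag}(B_i)$ and $A=\operatorname{diag}(A_i)$, and let $\mathcal L$ read only the diagonal blocks of its argument. Then $\mathcal L$ is $L$-smooth and its gradient is block diagonal. By (2), the iterates stay block diagonal and coincide with the simultaneous updates of all the adapters. Theorem 3.4 therefore applies unchanged, even when the ranks differ.

### 3.3. Discussion

The table lists what each proof uses beyond the steps common to all three. Those common steps are telescoping and the bound $\|G_t\|^2\le2L\Delta$.

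| Task | Mu and Klabjan | Wang, Liu and Lui | This paper |
|---|---|---|---|
| Descent | Integrate gradient differences to get a quartic inequality, then prove three separate bounds on $\eta_t$ | Use the estimate of Mu and Klabjan | Substitute (4) into (1) |
| Size of the adapters | Recursion for $\lVert V_t\rVert^2$ and Young's inequality | Summed recursion and Cauchy–Schwarz | Triangle inequality |
| Sum of learning rates | Lemma on truncated series, and the harmonic series | Comparison with $\sum_t t^{-1/2}$ | One lower bound for all $t<T$ |
| General rate | $O(1/\log T)$ | $O(1/\sqrt T)$ | $O(1/\sqrt T)$ |

Both earlier proofs bound $\|V_t\|$ in terms of $t$, which leaves a series of learning rates to estimate. We bound it in terms of the smallest gradient norm, the quantity that the theorem is about. This leaves a single quadratic inequality.

The shorter argument also gives a more precise bound. By (5), a gradient norm of at most $\tau$ is reached within
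$$
O\big(1+L\Delta^3\tau^{-4}+\Delta(K+L\|V_0\|^2)\tau^{-2}\big)
$$
iterations. For $\tau\le1$, Wang et al. state a bound of order $\big(1+\Delta^2(K+L\|V_0\|^2+L\Delta)^2\big)\tau^{-4}$. Ours implies theirs, and $\|V_0\|$ no longer appears in the leading term. That term is sharp for the iteration (3).

**Proposition 3.5.** *Fix $L\ge1$ and $\Delta>0$. For every sufficiently large $T$, there are a loss satisfying Assumptions 3.1 and 3.2 and a starting point with $\|V_0\|^2=2$ and $\mathcal J(V_0)-\mathcal L^*=\Delta$, such that*
$$
\|\nabla\mathcal J(V_t)\|^2=\frac12\sqrt{\frac{L\Delta^3}{T}}\qquad\text{for all }t<T.
$$

*Proof.* See Appendix A.3.

The loss in this example depends on $T$. The proposition says nothing about other learning rates or other algorithms.

## 4. Conclusion

The convergence theorem for LoRA gradient descent follows from one product expansion, one telescoping sum and the triangle inequality. The same argument covers bounded and unbounded adapters and gives the correct worst-case order. It relies on the loss decreasing at every step, so an equally short treatment of stochastic gradients would need a further idea.

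## A. Proofs

Sections A.1 and A.2 form the complete proof of the main theorem.

### A.1. Proof of Lemma 3.3

Let $v=\|V\|$ and $g=\|\nabla\mathcal J(V)\|$. Since $P=GA^\top$ and $Q=B^\top G$,
$$
\langle G,PA+BQ\rangle=\|P\|^2+\|Q\|^2=g^2,\qquad \eta g\le\eta\|G\|v\le v .
$$
Also $\|PA+BQ\|\le\|P\|\|A\|+\|Q\|\|B\|\le gv$ and $\|PQ\|\le\|P\|\|Q\|\le g^2/2$. Hence the increment (4) satisfies
$$
\langle G,D\rangle\le-\eta g^2+\tfrac12\eta^2g^2\|G\|,\qquad
\|D\|\le\eta gv+\tfrac12\eta^2g^2\le2\eta gv .
$$
By (1),
$$
\mathcal L(BA+D)-\mathcal L(BA)\le-\eta g^2+\tfrac12\eta^2g^2\big(\|G\|+4Lv^2\big)\le-\tfrac12\eta g^2. \qquad\blacksquare
$$

### A.2. Proof of Theorem 3.4

Let $g_t=\|\nabla\mathcal J(V_t)\|$ and $\varepsilon=\min_{t<T}g_t$. We may assume $\varepsilon>0$. Since $L\ge1$, the learning rate (3) satisfies the hypothesis of Lemma 3.3. So $\mathcal J(V_t)$ is nonincreasing, and telescoping gives
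$$
\sum_{t<T}\eta_tg_t^2\le2\Delta. \tag{7}
$$
Taking $W=B_tA_t$ and $D=-G_t/L$ in (1) gives $\mathcal L^*\le\mathcal J(V_t)-\|G_t\|^2/(2L)$. Thus $\|G_t\|\le\sqrt{2L\Delta}$, and (3) yields $1/\eta_t\le K+6L\|V_t\|^2$. If $\|V_t\|\le R$ for all $t<T$, each term of (7) is therefore at least $\varepsilon^2/(K+6LR^2)$, so
$$
T\varepsilon^2\le2\Delta\,(K+6LR^2). \tag{8}
$$
The choice $R=C$ proves (6).

In general we may choose $R=\|V_0\|+2\Delta/\varepsilon$, because for every $t<T$,
$$
\|V_t-V_0\|\le\sum_{s<t}\eta_sg_s\le\frac1\varepsilon\sum_{s<t}\eta_sg_s^2\le\frac{2\Delta}{\varepsilon}.
$$
Then $R^2\le2\|V_0\|^2+8\Delta^2/\varepsilon^2$, and (8) gives
$$
T\varepsilon^4\le a\varepsilon^2+b,\qquad a=2\Delta\,(K+12L\|V_0\|^2),\quad b=96L\Delta^3 .
$$
By the quadratic formula, $\varepsilon^2\le\big(a+\sqrt{a^2+4bT}\big)/(2T)\le a/T+\sqrt{b/T}$. This proves (5). $\blacksquare$

### A.3. Proof of Proposition 3.5

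Let $\delta=\frac12(L\Delta^3/T)^{1/4}$ and $\rho=\Delta/(2\delta)$, so that $\rho^3=2T\delta/L$. Take $T$ large enough that $\delta\le1$ and $\rho^3\ge2$. Define $h:\mathbb R\to\mathbb R$ by $h(1)=\Delta$ and
$$
h'(w)=\begin{cases}
-\delta, & w\le1,\\
-\delta/\sqrt w, & 1\le w\le\rho^2,\\
\min\{0,\;L(w-\rho^2)-\delta/\rho\}, & w\ge\rho^2 .
\end{cases}
$$
The function $h'$ is nonpositive and $L$-Lipschitz. The total decrease of $h$ on $[1,\infty)$ is
$$
2\delta(\rho-1)+\frac{\delta^2}{2L\rho^2}\le2\delta\rho=\Delta,
$$
so $h\ge0$. Hence $\mathcal L(W)=h(W_{11})$ satisfies both assumptions with $\mathcal L^*=0$.

Let $V(x)$ be the pair in which $B$ and $A$ both have $(1,1)$ entry $x$ and all other entries zero. Start at $V_0=V(1)$, so that $\|V_0\|^2=2$ and $\mathcal J(V_0)=\Delta$.

Suppose $V_t=V(x_t)$ with $1\le x_t\le\rho$. By (2), both components of $\nabla\mathcal J(V_t)$ have $(1,1)$ entry $x_th'(x_t^2)=-\delta$ and vanish elsewhere. Thus
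$$
\|\nabla\mathcal J(V_t)\|^2=2\delta^2=\tfrac12\sqrt{L\Delta^3/T}, \tag{9}
$$
and $V_{t+1}=V(x_{t+1})$ with $x_{t+1}=x_t+\eta_t\delta$. From (3) we have $\eta_t\delta\le1\le x_t$ and $\eta_t\le1/(8\sqrt2\,Lx_t^2)$. Therefore
$$
x_{t+1}^3\le x_t^3+7x_t^2\eta_t\delta\le x_t^3+\delta/L .
$$
By induction, $1\le x_t^3\le1+t\delta/L\le1+\rho^3/2\le\rho^3$ for all $t\le T$. So (9) holds for all $t<T$. $\blacksquare$
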